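# RATE OPTIMAL SAMPLING DESIGNS FOR FUNCTIONALS OF THE SPECTRAL DENSITY OF STATIONARY GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian field on $\mathbb Z^d$ is observed at $N$ sites chosen by the statistician. Its spectral density is bounded above and away from zero, and has known smoothness $s>0$ in $L^p$, $3\le p\le\infty$. For every $d$ and every non linear integral functional with smooth integrand, we find the exact order of the minimax error when the design is optimized together with the estimator. It is $N^{-1/2}$ if $s\ge d/4$. If $s<d/4$ it is $N^{-8s/(3d+4s)}$ for deterministic designs and $N^{-3s/(d+2s)}$ for randomized designs, and choosing the sites sequentially does not improve the latter rate. Both rates are faster than any rate attainable on a rectangle. All linear functionals of $L^2$ smoothness $a>0$ can be estimated at rate $N^{-1/2}$ if and only if $2a+s\ge d/2$, whereas rectangles require $a+s\ge d/2$.

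**AMS Subject Classification.** 62M15, 62M40, 62G20, 62K05, 62L05.

*Keywords and phrases:* Gaussian fields, spectral density, minimax rates, sequential designs, Bohr sets, Toeplitz matrices.

## 1. INTRODUCTION

Khas'minskii and Ibragimov [13] found the information bound for smooth functionals of the spectral density of a Gaussian sequence. Ludeña [16] extended it to fields observed on a rectangle of $\mathbb Z^d$. She attained it for sufficiently smooth linear functionals in all dimensions, and for non linear integral functionals when $d\le3$ and the spectral density has a sufficiently regular gradient.

Such restrictions come in part from the edge bias of the periodogram (Guyon [10], Dahlhaus and Künsch [6]), which can be corrected. They also come from the rectangle itself. A cube with $N$ points carries no information on covariances at lags longer than $N^{1/d}$, although $N$ points can have about $N^2$ different lags. In this article we ask how well a functional can be estimated from $N$ values of the field, wherever they are taken. The sites may be fixed, drawn at random, or chosen one at a time in view of the values already seen.

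We determine the rates for smooth non linear integral functionals, over spectral densities that are bounded above and below and have smoothness $s$ in $L^p$, $p\ge3$. The rate $N^{-1/2}$ is attainable exactly when $s\ge d/4$. For $s<d/4$ consider the exponents

$$\frac{2s}{d}<\frac{8s}{3d+4s}<\frac{3s}{d+2s}<\frac{4s}{d+4s}.$$

No rectangle does better than the first. The second is the exact exponent for deterministic designs. The third is the exact exponent for randomized designs, and also for sequential ones. The fourth is the classical exponent for functionals of a probability density (Bickel and Ritov [3], Birgé and Massart [4], Kerkyacharian and Picard [12]), and no design reaches it. Thus randomizing the sites gains a power of $N$, while looking at the data before choosing them gains at most a further constant.

For linear functionals of smoothness $a$, the design changes the range in which the rate $N^{-1/2}$ is possible. Rectangles need $a+s\ge d/2$, and the exact condition over all designs is $2a+s\ge d/2$. When this inequality is strict, a cube together with $o(N)$ additional sites gives the asymptotic variance of [16].

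Sparse arrays with many lags are classical in interferometry (Moffet [17]), and our deterministic designs are built from the nested arrays of Pal and Vaidyanathan [18]. The closest minimax work we know is that of Eldar *et al.* [7], who estimate a Toeplitz covariance matrix in operator norm from partially observed independent replicates. Zhu and Stein [22] optimize designs for parametric covariances, and Guillaumin *et al.* [9] treat parametric estimation on a given incomplete grid. To our knowledge, optimal rates over designs were not known for spectral functionals, even when $d=1$.

Our estimators use a quadratic expansion around a pilot, as in Laurent [15]. The randomized design borrows random linear hashing from sparse Fourier algorithms (Gilbert *et al.* [8]). Treating large coordinates apart and subsampling the others is an idea from the estimation of frequency moments (Indyk and Woodruff [11]). Lower bounds for sequential measurements of a sparse mean were given by Arias-Castro *et al.* [1]. Here the signal lies in the dependence between observations, and a different argument is needed.

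Section 2 states the lower bounds. Sections 3 and 4 give designs and estimators for linear and for non linear functionals. The proofs are in Section 5.

## 2. LOWER BOUNDS

Let $\mathcal T$ be the torus $(-\pi,\pi]^d$. Integrals and norms $\|\cdot\|_q$ on $\mathcal T$ refer to *normalized* Lebesgue measure, and $g_k=\int g(\lambda)e^{-i\langle k,\lambda\rangle}$. The field $X$ is real, centered and Gaussian, with $EX_xX_{x+k}=f_k$.

For $k\in\mathbb Z^d$ put $|k|=\max_i|k_i|$. Degrees of trigonometric polynomials refer to this norm, and $\Pi_Lg=\sum_{|k|\le L}g_ke^{i\langle k,\cdot\rangle}$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, of $f$ and of the design. Throughout, $N$ is large.

Fix $0<m<M$ and $B>0$. Let $\mathcal F=\mathcal F(s,p)$ be the class of even functions $f$ with $m\le f\le M$ and

$$\inf_{\deg P\le L}\|f-P\|_p\le BL^{-s}\qquad\text{for all }L\ge1. \tag{2.1}$$

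For $s>0$ this is a bound in the Besov space $B^s_{p,\infty}$, which is the Hölder space when $p=\infty$ and $s$ is not an integer. The class decreases as $s$ or $p$ increases.

**Definition 2.1.** Let $U$ be a random variable independent of $X$. A *sequential design* is a sequence of distinct sites $x_1,\dots,x_N$ in which $x_t$ is a measurable function of $U,X_{x_1},\dots,X_{x_{t-1}}$. It is *randomized* if the sites depend on $U$ only, and *deterministic* if they are constant.

An estimator $\hat\phi$ is any function of $U$ and the observed values. Put

$$\Delta_N^{\rm seq}(\phi)=\inf_{\text{sequential designs}}\ \inf_{\hat\phi}\ \sup_{f\in\mathcal F}\big(E_f(\hat\phi-\phi(f))^2\big)^{1/2}.$$

Define $\Delta_N^{\rm ran}$ and $\Delta_N^{\rm det}$ in the same way, and define $\Delta_N^{\rm rec}$ by allowing only rectangles with at most $N$ sites. Then $\Delta_N^{\rm seq}\le\Delta_N^{\rm ran}\le\Delta_N^{\rm det}\le\Delta_N^{\rm rec}$.

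Our non linear functionals are

$$\phi(f)=\int\Phi(f(\lambda),\lambda),\qquad \Phi\in C^\infty((0,\infty)\times\mathcal T),\qquad \Phi''\not\equiv0\text{ on }[m,M]\times\mathcal T, \tag{2.2}$$

where $\Phi$ is even in $\lambda$ and primes denote derivatives in the first argument. We often omit the second argument.

**Theorem 2.2.** *Let $s>0$, $3\le p\le\infty$, and let $\phi$ satisfy (2.2). Then $\Delta_N^{\rm seq}(\phi)\gtrsim N^{-1/2}$. If $s<d/4$, then*

$$\Delta_N^{\rm seq}(\phi)\gtrsim N^{-3s/(d+2s)},\qquad \Delta_N^{\rm det}(\phi)\gtrsim N^{-8s/(3d+4s)},\qquad \Delta_N^{\rm rec}(\phi)\gtrsim N^{-2s/d}.$$

We identify a linear functional $\phi(f)=\int\phi f$ with the real even function $\phi$. Let $\mathcal G(a)$ be the set of such functions with $\|\phi\|_2\le1$ and $\|\phi-\Pi_L\phi\|_2\le L^{-a}$ for all $L\ge1$.

**Theorem 2.3.** *Let $a>0$, $s\ge0$ and $2\le p\le\infty$. There is $\phi\in\mathcal G(a)$, independent of $N$, such that $\Delta_N^{\rm seq}(\phi)\gtrsim N^{-1/2}$ and*

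$$\Delta_N^{\rm seq}(\phi)\gtrsim (N^2\log N)^{-\frac{a+s}{2s+d}},\qquad \Delta_N^{\rm ran}(\phi)\gtrsim N^{-\frac{2(a+s)}{2s+d}},\qquad \Delta_N^{\rm rec}(\phi)\gtrsim N^{-\frac{a+s}d}.$$

The sequential bound in Theorem 2.2 rests on the next lemma. For a given design, let $P_h$ be the law of $U$ and the observations when $f=1+h$, so that $P_0$ corresponds to white noise. Write $\mathrm{KL}(P,Q)=E_P\log(dP/dQ)$.

**Lemma 2.4.** *Let $\psi_1,\dots,\psi_K$ be orthonormal real even functions with mean zero and disjoint supports, such that $\|\psi_j\|_\infty\le C_0K^{1/2}$ and $\|\psi_j\|_1\le C_0K^{-1/2}$. Let $\varepsilon>0$ and assume*

$$K\ge N,\qquad C_0\varepsilon K^{1/2}\le\tfrac12,\qquad \gamma:=\varepsilon^2N^{3/2}\le1.$$

*Let $\bar P$ be the average of $P_h$ over $h=\varepsilon\sum_j\zeta_j\psi_j$, $\zeta\in\{-1,1\}^K$. Then, for every sequential design, $\mathrm{KL}(P_0,\bar P)\le C\gamma^2$, where $C$ depends only on $C_0$.*

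The factor $N^3$ in $\gamma^2$ has a simple meaning. It is the largest possible order of the number of solutions of $x-y=z-w$ in a set of $N$ sites.

## 3. ESTIMATION OF LINEAR FUNCTIONALS

Say that a set $S$ *covers the lag $k$ at least $\nu$ times* if $S_k=\{x\in S:x+k\in S\}$ has at least $\nu$ elements. From such a set we compute the unbiased covariances of [10],

$$\hat f_k=\frac1{|S_k|}\sum_{x\in S_k}X_xX_{x+k}. \tag{3.1}$$

**Lemma 3.1 (nested arrays).** *For real $1\le n\le L\le n^2$ there is a set $S(n,L)$ of $O(n^d)$ sites which covers every lag $|k|\le2L$ at least $(n^2/L)^d$ times. For $L=n$ it is a cube.*

Put $n=N^{1/d}$. Here and in Section 4 we describe designs with $O(N)$ sites. Replacing $N$ by a small multiple of $N$ meets the budget and does not change the rates.

Suppose first that $a<3d/8$ and $s<d/2$. Put $L_*=N^{2/(2s+d)}$ and $L_i=2^{-i}L_*$, and let $I$ be the last index with $L_I\ge n$. For $0\le i\le I$, estimate the covariances with $L_i/2<|k|\le L_i$ from $S(2^{-i/8}n,L_i)$. Estimate those with $|k|\le L_I/2$ from the cube $S(n,n)$. Define

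$$\hat\phi=\sum_{|k|\le L_*}\phi_k\hat f_k. \tag{3.2}$$

The other values of $a$ and $s$ are reduced to this case in the proof.

**Theorem 3.2.** *Let $a>0$, $s\ge0$ and $2\le p\le\infty$. There is a deterministic design, the same for all $\phi\in\mathcal G(a)$, with estimators such that*

$$\sup_{\phi\in\mathcal G(a)}\sup_{f\in\mathcal F}\big(E_f(\hat\phi-\phi(f))^2\big)^{1/2}\lesssim N^{-1/2}+N^{-2(a+s)/(2s+d)}.$$

*If $2a+s>d/2$, the design can be taken to be a cube together with $o(N)$ other sites, in such a way that for all $f\in\mathcal F$ and $\phi\in\mathcal G(a)$,*

$$N^{1/2}(\hat\phi-\phi(f))\xrightarrow{\mathcal D}\mathcal N(0,2\|\phi f\|_2^2).$$

**Remark 3.3.** By Theorems 2.3 and 3.2, every $\phi\in\mathcal G(a)$ can be estimated at rate $N^{-1/2}$ if and only if $2a+s\ge d/2$. This holds for each of the three kinds of design in Definition 2.1. With no smoothness of $f$ the condition is $a\ge d/4$, while rectangles need $a\ge d/2$. Below the threshold the rate is exact for deterministic and randomized designs. For sequential designs we leave a logarithmic factor undetermined.

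## 4. NON LINEAR FUNCTIONALS

A nested array covers all long lags, each of them rather rarely. The next design covers only a random sample of them, but covers each about $n^d$ times. Its sites form blocks indexed by Bohr sets, that is, by sets on which a linear form modulo 1 lies in a short arc.

**Lemma 4.1 (random Bohr arrays).** *Let $1\le J\le n\le L$ with $J$ an integer, and put $q=\lceil(L/n)^d\rceil$. There are a random subset $\mathcal B$ of $\{b\in\mathbb Z^d:|b|\le\lceil L/J\rceil\}$ and a random set of sites $S$ such that:*

*(i) $|S|\lesssim n^d$ and $J^d|\mathcal B|\lesssim n^d$ always;*

*(ii) $S$ covers every lag in $J\mathcal B+[-J,2J)^d$ at least $n^d$ times;*

*(iii) for all real numbers $a_b$, $|b|\le\lceil L/J\rceil$,*

$$E\Big(q\sum_{b\in\mathcal B}a_b-\sum_ba_b\Big)^2\le2q\sum_ba_b^2.$$

We now construct the estimator. Multiplying $\Phi$ by a cutoff equal to one on $[m,M]$, we may assume $\Phi\in C_c^\infty(\mathbb R\times\mathcal T)$. Put

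$$n=N^{1/d},\qquad D_0=N^{1/(2s+d)},\qquad \ell=\min\big(n,N^{2/(4s+d)}\big).$$

Fix $\eta>0$ so small that $D_0N^{2\eta}=o(\ell)$ and $(4d+2)\eta\le2s/d$.

The design consists of a bounded number of *pieces*, translated so that their mutual distances exceed $N^{3/s}$. Each family of estimates (3.1) used below comes from its own piece.

From a cube $S(n,n)$ compute the pilot $u(\lambda)=\sum_{|k|\le D_0}\hat f_k\cos\langle k,\lambda\rangle$. For $1\le D\le D_0$ define

$$v=\Pi_\ell\,\Phi'(u),\qquad w^D=\tfrac12\Pi_{DN^{2\eta}}\,\Phi''(\Pi_Du),\qquad w=w^{D_0}.$$

For a set of lags $A$, a trigonometric polynomial $g$ and a sequence $z$, put

$$Q_A(g,z)=\sum_{k\in A}\sum_lg_{k-l}z_kz_l,\qquad \hat Q_A(g)=\sum_{k\in A}\sum_lg_{k-l}(\hat f_k-u_k)(\hat f'_l-u_l),$$

where $\hat f$ and $\hat f'$ come from two pieces. The estimator is

$$\hat\phi=\int\Phi(u)+\sum_{|k|\le\ell}v_k(\hat f_k-u_k)+\hat Q_{\{|k|\le\ell\}}(w)+\hat Q^{\rm out}, \tag{4.1}$$

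truncated at $\pm(1+\|\Phi\|_\infty)$. The second and third terms use cubes $S(n,n)$. The last term accounts for the long lags, and is zero if $s\ge d/4$. If $s<d/4$, then $\ell=n$, and it is defined in one of two ways.

*Deterministic design.* Put $L_*=N^{4/(3d+4s)}$ and $\hat Q^{\rm out}=\hat Q_{\{n<|k|\le L_*\}}(w)$, computed from two copies of $S(n,L_*)$.

*Randomized design.* Put $L_*=N^{3/(2d+4s)}$. Divide $\{n<|k|\le L_*\}$ into $\lceil1/\eta\rceil$ shells $A=\{L'<|k|\le L\}$ with a common ratio $L/L'$, which is at most $N^\eta$. For each shell proceed as follows.

1. Put $D=(L_*/L')^2$, $J=\lceil DN^{2\eta}\rceil$ and $\tau=L^{d/2}N^{\eta-1}$. Note that $1\le D\le(L_*/n)^2\le D_0$, so $J=o(n)$.
2. From a copy of $S(n,L)$ compute $\tilde f_k=\hat f_k1\{|\hat f_k|>2\tau\}$ for $|k|\le2L$.
3. Draw $(\mathcal B,S)$ as in Lemma 4.1 and put $A_b=A\cap(Jb+[0,J)^d)$. From two copies of $S$ compute

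$$Q_A(w^D,\tilde f)+q\sum_{b\in\mathcal B}\big[\hat Q_{A_b}(w^D)-Q_{A_b}(w^D,\tilde f)\big]. \tag{4.2}$$

Let $\hat Q^{\rm out}$ be the sum of (4.2) over the shells. The sites depend neither on the observations nor on $\Phi$.

**Theorem 4.2.** *Let $s>0$, $3\le p\le\infty$, and let $\phi$ satisfy (2.2). In every dimension,*

$$\Delta_N^{\rm det}(\phi)\asymp N^{-1/2}+N^{-8s/(3d+4s)},\qquad \Delta_N^{\rm ran}(\phi)\asymp\Delta_N^{\rm seq}(\phi)\asymp N^{-1/2}+N^{-3s/(d+2s)},$$

*and (4.1) attains these rates. If $s>d/4$, a cube together with $o(N)$ other fixed sites admits an estimator such that*

$$N^{1/2}(\hat\phi-\phi(f))\xrightarrow{\mathcal D}\mathcal N\big(0,2\|f\Phi'(f)\|_2^2\big), \tag{4.3}$$

*with convergence of the second moments uniformly over $\mathcal F$.*

**Remark 4.3.** The variances in Theorem 3.2 and in (4.3) are the information bounds of [16] in our normalization. They need not be the smallest over all designs. For instance, widely separated sites estimate $\int f$ with asymptotic variance $2(\int f)^2\le2\int f^2$. For the Burg entropy, however, no design improves the minimax constant.

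**Corollary 4.4.** *Let $3\le p\le\infty$, $s>d/4$ and $\phi_B(f)=\int\log f$. Then $N\Delta_N^{\rm det}(\phi_B)^2$ and $N\Delta_N^{\rm seq}(\phi_B)^2$ both tend to $2$.*

## 5. PROOFS

For a set $S$ of $N$ sites and a real even function $g$, let $T(g)=(g_{x-y})_{x,y\in S}$. For matrices $\|\cdot\|_q$ is the Schatten norm, and for vectors $\|\cdot\|$ is the Euclidean norm. For $y\in\mathbb R^S$ put $\check y(\lambda)=\sum_xy_xe^{i\langle x,\lambda\rangle}$, so that $z^\top T(g)y=\int g\,\overline{\check z}\,\check y$. Part (a) of the next lemma is Avram's inequality [2], for an arbitrary set.

**Lemma 5.1.** *(a) $\|T(g)\|_q\le N^{1/q}\|g\|_q$ for $1\le q\le\infty$.*

*(b) If the $\psi_j$ are orthonormal, real and even, and $A_j=T(\psi_j)$, then*

$$\sum_j(A_jy)(A_jy)^\top\le T(|\check y|^2),\qquad \sum_jA_j^2\le NI.$$

*Proof.* If $y$ is a unit eigenvector of $T(g)$, its eigenvalue is the mean of $g$ under the probability density $|\check y|^2$. These densities add up to $N$ over an orthonormal basis, so Jensen's inequality gives (a). Bessel's inequality gives $\sum_j(z^\top A_jy)^2\le\int|\check z|^2|\check y|^2$, which is the first claim of (b). Taking the trace gives the second. □

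Consider a sequential design. Let $Y=(X_{x_1},\dots,X_{x_N})$, and let $T$ refer to the random set of sites visited. Decomposing according to the countably many possible sequences of sites shows that, given $U$, the density of $Y$ at $y$ is the Gaussian density for the sites which $y$ determines. Hence, under $P_0$, the $Y_t$ are independent standard normal variables, independent of $U$. For $\|h\|_\infty\le1/2$ and $R=T(h)$, the likelihood ratio $\Lambda(h)=dP_h/dP_0$ satisfies

$$\log\Lambda(h)=-\tfrac12\log\det(I+R)+\tfrac12Y^\top R(I+R)^{-1}Y. \tag{5.1}$$

Since $x_t$ is chosen before $Y_t$ is seen, $E_0Y^\top RY=Nh_0=\operatorname{Tr}R$. As $\log\det(I+R)\le\operatorname{Tr}R$, we obtain

$$\mathrm{KL}(P_0,P_h)\le E_0\|RY\|^2. \tag{5.2}$$

By scaling, these facts also apply to the spectral densities $c$ and $c(1+h)$.

**Proof of Lemma 2.4:** Write $Z=\mathcal O(b)$ if $E_0|Z|^q\le C_qb^q$ for every $q\ge1$. By the inequalities of Hölder and Minkowski, such bounds can be multiplied, and can be integrated when they are uniform in $\lambda$.

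*Step 1. Bounds valid for every design.* The real and imaginary parts of $\check Y(\lambda)$ are martingale transforms of the $Y_t$ with coefficients bounded by one. Hence $\check Y(\lambda)=\mathcal O(N^{1/2})$ uniformly in $\lambda$. Put

$$A_j=T(\psi_j),\qquad t_j=\tfrac12Y^\top A_jY=\tfrac12\int\psi_j|\check Y|^2.$$

The entries of $A_j$ are bounded by $\|\psi_j\|_1$, and those of $A_jY$ by $\int|\psi_j||\check Y|$. Therefore

$$t_j,\quad\|A_jY\|,\quad\|A_j\|_2\quad\text{are all }\mathcal O(NK^{-1/2}). \tag{5.3}$$

Call *diagonal* any term bounded by a constant times $\varepsilon^4\sum_jZ_j$, where $Z_j$ is the absolute value of a product of four of the quantities in (5.3). Its expectation is $O(\varepsilon^4N^4/K)=O(\gamma^2)$, because $K\ge N$.

We have $\operatorname{Tr}A_j=0$. Differentiating $E_0\Lambda(r\psi_j)=1$ twice at $r=0$, which is legitimate since $\|A_j\|_\infty\le\|\psi_j\|_\infty$, gives

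$$E_0\big[t_j^2+\tfrac12\operatorname{Tr}A_j^2-\|A_jY\|^2\big]=0. \tag{5.4}$$

*Step 2. Tilting the signs.* For $|x|\le1/2$,

$$\log(1+x)\le x-\frac{x^2}2+\frac{x^3}3,\qquad \frac x{1+x}\ge x-x^2+x^3-2x^4.$$

With $R=\varepsilon\sum_j\zeta_jA_j$, formula (5.1) thus gives $\log\Lambda\ge\varepsilon\sum_j\zeta_jt_j+G$, where

$$G=\big(\tfrac14\operatorname{Tr}R^2-\tfrac12\|RY\|^2\big)+\big(\tfrac12Y^\top R^3Y-\tfrac16\operatorname{Tr}R^3\big)-\|R^2Y\|^2.$$

Keep the data fixed, and let $\tilde E$ be the expectation under which the signs $\zeta_j$ are independent with means $\mu_j=\tanh(\varepsilon t_j)$. Averaging over uniform signs and applying Jensen's inequality,

$$\log\frac{d\bar P}{dP_0}\ge\sum_j\log\cosh(\varepsilon t_j)+\log\tilde Ee^G\ge\sum_j\log\cosh(\varepsilon t_j)+\tilde EG. \tag{5.5}$$

We must show that the $P_0$-expectation of the right side is at least $-C\gamma^2$.

Write $R=V+H$, where $V=\varepsilon\sum_j\xi_jA_j$ with $\xi_j=\zeta_j-\mu_j$, and $H=T(\theta)$ with $\theta=\varepsilon\sum_j\mu_j\psi_j$. The supports are disjoint and $|\mu_j|\le\varepsilon|t_j|$, so $\theta(\lambda)=\mathcal O(\varepsilon^2N)$. Lemma 5.1(a) and Bessel's inequality give

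$$\|H\|_2=\mathcal O(\gamma),\qquad \|HY\|\le\|\theta\check Y\|_2=\mathcal O(\gamma),\qquad \|H\|_\infty\le\|H\|_4=\mathcal O(\gamma N^{-1/4}). \tag{5.6}$$

By Lemma 5.1(b), $\tilde EV^2\le\varepsilon^2NI$. The same lemma gives $0\le\sum_j\xi_j^2A_j^2\le4NI$ and, for any vector $y$,

$$\tilde E\Big\|\sum_{j\ne l}\xi_j\xi_lA_jA_ly\Big\|^2\le2\sum_{j,l}\|A_jA_ly\|^2\le2N^2\|y\|^2.$$

Hence $\tilde EV^4\le C\varepsilon^4N^2I$, and

$$\tilde E\|V^2\|_2^2=O(\gamma^2),\qquad \tilde E\|V^2Y\|^2=\mathcal O(\gamma^2). \tag{5.7}$$

*Step 3. Terms of order two.* Use $\log\cosh x\ge x^2/2-x^4/12$ and $\tilde E\xi_j^2=1-\mu_j^2$. The sum in (5.5), together with the $\tilde E$-mean of the first bracket of $G$, is at least

$$\frac{\varepsilon^2}2\sum_j\big[t_j^2+\tfrac12\operatorname{Tr}A_j^2-\|A_jY\|^2\big]-\varepsilon^4\sum_j\big[t_j^4+t_j^2\|A_j\|_2^2\big]-\tfrac12\|HY\|^2.$$

The first sum has mean zero by (5.4). The second is diagonal, and the last term is $\mathcal O(\gamma^2)$.

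*Step 4. Terms of order three.* We have

$$\tilde ER^3=\tilde EV^3+\tilde E(V^2H+HV^2+VHV)+H^3.$$

Here $\tilde EV^3=\varepsilon^3\sum_j(\tilde E\xi_j^3)A_j^3$ with $|\tilde E\xi_j^3|\le2\varepsilon|t_j|$. Its trace and its quadratic form at $Y$ are diagonal terms. The quantities

$$\|V^2\|_2\|H\|_2,\qquad \|V^2Y\|\,\|HY\|,\qquad \|H\|_2^3,\qquad \|H\|_2\|HY\|^2$$

bound all other contributions except $Y^\top VHVY$. Their expectations are $O(\gamma^2)$ by (5.6) and (5.7).

For the remaining contribution put $\Gamma=\tilde E(VY)(VY)^\top$. Lemma 5.1 gives $0\le\Gamma\le\varepsilon^2T(|\check Y|^2)$, and so

$$|\tilde EY^\top VHVY|=|\operatorname{Tr}H\Gamma|\le\|H\|_2\,\varepsilon^2N^{1/2}\|\check Y\|_4^2=\mathcal O(\gamma^2).$$

*Step 5. The term of order four.* Expand $R^2Y=V^2Y+VHY+HVY+H^2Y$. The first vector is controlled by (5.7), and $\|H^2Y\|^2=\mathcal O(\gamma^4)$. Finally,

$$\tilde E\|VHY\|^2+\tilde E\|HVY\|^2\le2\varepsilon^2N\|H\|_\infty^2\|Y\|^2=\mathcal O(\gamma^3).$$

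Taking expectations in (5.5) proves the lemma. □

**Proof of Theorem 2.2:** It suffices to treat $p=\infty$. We use the usual reduction to testing. Suppose a prior on $\mathcal F$ gives probability at least $3/4$ to $\{|\phi(f)-\phi(c)|\ge2\delta\}$, and its mixture is within $1/2$ in total variation of the law under $f\equiv c$. The test $1\{|\hat\phi-\phi(c)|\ge\delta\}$ then shows that $\sup_fP_f(|\hat\phi-\phi(f)|\ge\delta)\ge1/8$. Below, $\kappa>0$ is a small constant, and KL is converted to total variation by Pinsker's inequality.

*The parametric bound.* By (2.2) there is $c\in(m,M)$ such that $g=\Phi'(c,\cdot)\not\equiv0$. Take $h=\kappa N^{-1/2}g$. Then $|\phi(c(1+h))-\phi(c)|\gtrsim N^{-1/2}$, while (5.2) is at most $\kappa^2\|g\|_\infty^2$.

*The alternatives for $s<d/4$.* Choose $c\in(m,M)$ and a closed cube $\Omega\subset\mathcal T$, disjoint from $-\Omega$, on which $\Phi''(c,\cdot)$ does not vanish. Divide $\Omega$ into $K=L^d$ equal cubes. Fix a nonzero smooth bump function whose moments of order at most $\lfloor s\rfloor$ vanish. Rescale it into the $j$th cube, extend it evenly, and normalize it in $L^2$. The resulting functions $\psi_j$ are as in Lemma 2.4. For $\zeta\in[-1,1]^K$ put

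$$\varepsilon=\kappa L^{-s}K^{-1/2},\qquad h_\zeta=\varepsilon\sum_j\zeta_j\psi_j,\qquad f^\zeta=c(1+h_\zeta).$$

The derivatives of order $r$ of $h_\zeta$ are $O(\kappa L^{r-s})$. Take $r>s$. By Jackson's theorem, $h_\zeta$ is uniformly within $C\kappa\min(L^{-s},L^{r-s}D^{-r})\le C\kappa D^{-s}$ of a polynomial of degree at most $D$. Thus $f^\zeta\in\mathcal F$ for small $\kappa$.

Expand $\phi(f^\zeta)$ around $c$. The linear term is $O(L^{-s-\lfloor s\rfloor-1})$ by the vanishing moments. The quadratic term has modulus of order $\varepsilon^2\|\zeta\|^2$, and the remainder is $O(L^{-3s})$. So for fixed $\kappa,b_0>0$ and large $L$,

$$\|\zeta\|^2\ge b_0K\quad\Longrightarrow\quad|\phi(f^\zeta)-\phi(c)|\gtrsim L^{-2s}. \tag{5.8}$$

*Sequential designs.* Take $L=\lceil N^{3/(2d+4s)}\rceil$ and uniform signs. Then $K\ge N$ and $\varepsilon^2N^{3/2}\le\kappa^2$. Lemma 2.4 and (5.8) give the bound.

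*Deterministic designs.* Take $L=\lceil N^{4/(3d+4s)}\rceil$, so that $\gamma:=\varepsilon^2N^2K^{-1/2}\le\kappa^2$. The prior will now depend on the design. We use three facts about a standard Gaussian vector $Z$.

- (G1) For symmetric $N\times N$ matrices with $\sum_iB_i^2\le\sigma^2I$, we have $P(\|\sum_iZ_iB_i\|_\infty\ge t)\le2Ne^{-t^2/2\sigma^2}$ (Tropp [21]).
- (G2) If $C$ is symmetric and convex and $C'$ is a symmetric slab, then $P(Z\in C\cap C')\ge P(Z\in C)P(Z\in C')$ (Khatri [14], Šidák [20]).
- (G3) The law of $Z$ conditioned on a convex set is the image of the law of $Z$ under a contraction (Caffarelli [5]). Hence it satisfies $Ee^{F-EF}\le e^{\mathrm{Lip}(F)^2/2}$ for every $F$ that is Lipschitz on that set.

Put $A_j=T(\psi_j)$ and $R(\zeta)=\varepsilon\sum_j\zeta_jA_j$. By Lemma 5.1(b), the Gram matrix $W=(\operatorname{Tr}A_jA_l)_{j,l}$ has trace at most $N^2$. Its eigenvectors with eigenvalue at most $2N^2/K$ therefore span a space $\mathcal E$ of dimension at least $K/2$. On this space,

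$$\|R(\zeta)\|_2^2\le2\gamma K^{-1/2}\|\zeta\|^2. \tag{5.9}$$

Put $\omega^2=2\varepsilon^2N\log(4N)$, and note that

$$N\omega^6\lesssim K^{3/2}N^{-2}\log^3N\lesssim L^{-2s}\log^3N\to0. \tag{5.10}$$

Let the prior be the standard Gaussian law on $\mathcal E$ conditioned on the symmetric convex set

$$C=\{\zeta\in\mathcal E:\ \max_j|\zeta_j|\le1,\ \|R(\zeta)\|_\infty\le\omega\}.$$

An orthonormal basis of $\mathcal E$ corresponds to orthonormal functions. So Lemma 5.1(b), (G1) and (G2) show that $C$ has Gaussian measure at least $2^{-K-1}$. Markov's inequality for $e^{-\|\zeta\|^2/2b_0}$ bounds the Gaussian measure of $\{\|\zeta\|^2\le b_0K\}$ by $(e^2b_0)^{K/4}$. For a small absolute constant $b_0$, the hypothesis of (5.8) thus has prior probability tending to one.

Let $\bar P$ be the mixture, and let $R,R'$ correspond to independent draws $\zeta,\zeta'$ from the prior. Put $F_i=\operatorname{Tr}[(RR')^i]$. A Gaussian integral, the series for the logarithm and (5.10) give

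$$E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E\det(I-RR')^{-1/2}\le e^{o(1)}\,Ee^{F_1/2+F_2/4}. \tag{5.11}$$

The prior is centered, so by (G3) its Laplace transform is at most the Gaussian one. Applying this to each variable of $F_1=\varepsilon^2\zeta^\top W\zeta'$ in turn yields

$$Ee^{F_1}\le(1-4\gamma^2/K)^{-K/2}\le e^{4\gamma^2}.$$

As $F_1$ is symmetric, it follows that $EF_1^2\lesssim\gamma^2$. By the Cauchy–Schwarz inequality,

$$EF_2=\sum_{x,y,z,t}E[R_{xy}R_{zt}]\,E[R_{yz}R_{tx}]\le\sum_{x,y,z,t}\big(E[R_{xy}R_{zt}]\big)^2=EF_1^2.$$

On $C\times C$, the derivative of $F_2$ with respect to $\zeta$ in a unit direction $e\in\mathcal E$ is $2\operatorname{Tr}(R(e)R'RR')$. Its modulus is at most $2\|R(e)\|_2N^{1/2}\omega^3$, which is $o(1)$ by (5.9) and (5.10). The same holds for $\zeta'$. Therefore (G3) gives $Ee^{F_2/2}\le e^{O(\gamma^2)+o(1)}$.

By the Cauchy–Schwarz inequality, (5.11) is at most $e^{O(\kappa^4)+o(1)}$, uniformly over designs. For small $\kappa$ the total variation distance is below $1/2$, and (5.8) gives the bound.

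*Rectangles.* Some side, say the first, has at most $N^{1/d}$ points. Fix an even trigonometric polynomial $g$ with $\int\Phi''(c,\cdot)g^2\ne0$. Put $L=\lceil N^{1/d}\rceil+\deg g$ and $h=\kappa L^{-s}g(\lambda)\cos(L\lambda_1)$. Then $c(1+h)\in\mathcal F$, and on the rectangle it gives the same covariance matrix as $c$. In the expansion of $\phi(c(1+h))-\phi(c)$ the linear term decays faster than any power of $L$, the quadratic term has exact order $L^{-2s}$, and the remainder is $O(L^{-3s})$. □

**Proof of Theorem 2.3:** For $L$ a power of two, the Rudin–Shapiro polynomial [19] has $L$ consecutive coefficients $\pm1$ and modulus at most $\sqrt{2L}$. Take a tensor product, shift it and pass to the real part. After normalization this gives an even polynomial $p_L$ with $\|p_L\|_\infty\lesssim1$, whose coefficients are $\pm(2L^d)^{-1/2}$ on $\pm[L,2L)^d$ and zero elsewhere. The $p_L$ are orthonormal, and $\phi=\kappa(1+\sum_LL^{-a}p_L)$ belongs to $\mathcal G(a)$ for small $\kappa$.

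Constant spectral densities give the bound $N^{-1/2}$. For the others fix $c\in(m,M)$ and take $h=\kappa L^{-s}p_L$. Then $c(1+h)\in\mathcal F$ and $\phi(c(1+h))-\phi(c)\asymp L^{-a-s}$. The nonzero coefficients of $h$ have modulus $\varepsilon=\kappa L^{-s}(2L^d)^{-1/2}$.

On a rectangle the two laws coincide for $N^{1/d}\le L<2N^{1/d}$. For a randomized design, the right side of (5.2) equals $E\operatorname{Tr}R^2\le N^2\varepsilon^2$, and we take $L^{2s+d}\asymp N^2$.

For a sequential design, put $Z_x=\sum_th_{x-x_t}Y_t$ for $x\in\mathbb Z^d$, so that $\|RY\|^2\le N\max_xZ_x^2$. Let $\sigma_x$ be the first $t$ with $h_{x-x_t}\ne0$. The event $\{\sigma_x=t\}$ is determined before $Y_t$ is seen. The exponential martingale bound therefore gives

$$P_0(|Z_x|>z)\le2P_0(\sigma_x\le N)\,e^{-z^2/(2N\varepsilon^2)}.$$

Since $\sum_xP_0(\sigma_x\le N)\le2NL^d$, we get $E_0\|RY\|^2\lesssim N^2\varepsilon^2\log(NL)$. Take $L^{2s+d}\asymp N^2\log N$. □

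For the upper bounds we need two facts about the estimates (3.1).

**Lemma 5.2.** *Let $f\le M$.*

*(a) If $S$ covers each lag of a set $A$ at least $\nu>0$ times, the covariance matrix of $(\hat f_k)_{k\in A}$ is at most $(2M^2/\nu)I$. For each $q<\infty$, the $L^q$ norm of a centered linear combination of the $\hat f_k$ is at most $C_q$ times its standard deviation.*

*(b) Let $S$ be a cube of side $r\to\infty$. Suppose that the spectral densities $f^{(r)}\le M$ tend to $f$ in $L^2$, and that the real even polynomials $v^{(r)}$ have degree at most $r/2$ and tend to $v$ in $L^2$. Then $r^{d/2}\sum_kv^{(r)}_k(\hat f_k-f^{(r)}_k)$ tends to $\mathcal N(0,2\|vf\|_2^2)$ in distribution, with convergence of the variances.*

*Proof.* The sum $\sum_ka_k\hat f_k$ is a quadratic form whose matrix has squared Hilbert–Schmidt norm $\sum_ka_k^2/|S_k|$. Since $T(f)\le MI$, its variance is at most $2M^2$ times this number. All moments of a centered Gaussian quadratic form are controlled by its variance. This proves (a).

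By (a) with $\nu=(r/2)^d$, it suffices to prove (b) for a fixed polynomial $v$. Isserlis' formula and the $\ell^2$ convergence of the covariances give

$$r^d\operatorname{Cov}(\hat f_k,\hat f_l)\to\sum_j(f_jf_{j+l-k}+f_{j+l}f_{j-k})=2\int f^2\cos\langle k,\cdot\rangle\cos\langle l,\cdot\rangle.$$

The normalized quadratic form has operator norm $O(r^{-d/2})$, so its cumulants of order three and more tend to zero. □

**Proof of Lemma 3.1:** Put $\alpha=\lceil L/n\rceil$ and $\beta=\lceil n^2/L\rceil$, so that $\alpha\beta\le4n$. Take the lattice points of $[0,\alpha\beta)^d$, together with the points $x\in\alpha\mathbb Z^d$ such that $|x|\le2L+\alpha\beta$. There are $O(n^d)$ of them. For each $|k|\le2L$, exactly $\beta^d$ points $x$ of the first set have $x+k$ in the second. If $L=n$, then $\alpha=1$ and the union is a cube. □

**Proof of Theorem 3.2:** If $2a+s\le d/2$, then $a<3d/8$ and $s<d/2$. If $2a+s>d/2$, we can decrease $a$ and $s$ until these two conditions hold, keeping $a>0$ and $2a+s>d/2$. This only enlarges the classes.

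Lemma 3.1 applies to each pair $(2^{-i/8}n,L_i)$, because $n\le L_i\le2^{-i}n^2$. The total number of sites is $O(N)$. The bias of (3.2) is $O(L_*^{-a-s})$ by the Cauchy–Schwarz inequality. By Lemma 5.2(a), the cube contributes a standard deviation $O(N^{-1/2})$, and the $i$th shell contributes at most a constant times

$$L_i^{-a}\Big(\frac{2^{i/4}L_i}{n^2}\Big)^{d/2}=2^{-i(3d/8-a)}L_*^{-a-s}.$$

Summing over $i$ proves the first assertion.

If $2a+s>d/2$, construct the shells with $N/\log N$ in place of $N$. Their error and the bias are $o(N^{-1/2})$. Use the remaining sites for a cube with $N(1-o(1))$ points, and apply Lemma 5.2(b). □

**Proof of Lemma 4.1:** Put $\rho=\lceil L/J\rceil$. Let $\alpha\in(\mathbb R/\mathbb Z)^d$ and $\beta\in\mathbb R/\mathbb Z$ be independent and uniform, and set

$$\mathcal B=\{b:\ |b|\le\rho,\ \langle\alpha,b\rangle+\beta\in[0,1/q)\}.$$

The events $\{b\in\mathcal B\}$ are pairwise independent and have probability $1/q$. So (iii) holds, even without the factor 2.

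Divide the circle into $q$ equal arcs. Choose one for which the set $\mathcal C$ of those $|y|\le\rho$ with $\langle\alpha,y\rangle$ in that arc has at least $(2\rho+1)^d/q$ elements. Each of $\mathcal B$, $\mathcal C$ and $\mathcal B+\mathcal C$ is contained in a translate of

$$\mathcal D=\{z:\ |z|\le4\rho,\ \operatorname{dist}(\langle\alpha,z\rangle,\mathbb Z)\le2/q\}.$$

Moreover $E|\mathcal D|\le1+4(8\rho+1)^d/q\lesssim(n/J)^d$. Condition on the event $|\mathcal D|\le2E|\mathcal D|$. It has probability at least $1/2$, so the conditioning at most doubles the left side of (iii).

Let $S$ consist of the lattice points of

$$\big(J\mathcal C+[0,J)^d\big)\cup\big(J(\mathcal B+\mathcal C)+[-J,3J)^d\big).$$

Then (i) holds. The first set has at least $(2L)^d/q\ge n^d$ points, and each lag in (ii) translates it into the second. □

**Proof of Theorem 4.2:** The lower bounds are those of Theorem 2.2. For the upper bounds we may take $p=3$. By M. Riesz's theorem [23], applied in each coordinate, the operators $\Pi_L$ are uniformly bounded on $L^q$ for $1<q<\infty$. Hence $\|f-\Pi_Lf\|_3\lesssim L^{-s}$.

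*Step 1. Independence of the pieces.* Given the design, the matrix of covariances between different pieces has squared Hilbert–Schmidt norm at most $CN\sum_{|k|>N^{3/s}}f_k^2\lesssim N^{-5}$. All covariance matrices involved are at least $mI$. So the joint law is within $O(N^{-2})$ in total variation of the product of the laws of the pieces.

The estimator is bounded, and its truncation can only decrease the error. We may therefore treat the pieces as independent, discard events of probability $O(N^{-2})$, and bound the error of the untruncated estimator.

*Step 2. The pilot.* Put $h=f-u$. By Lemma 5.2(a), $u(\lambda)-\Pi_{D_0}f(\lambda)$ has $L^q$ norm $O((D_0^d/N)^{1/2})=O(D_0^{-s})$ for every $q<\infty$. Thus

$$E\|h\|_3^6\lesssim D_0^{-6s},\qquad E\|u\|_q^q\le C_q. \tag{5.12}$$

Nikol'skii's inequality states that $\|P\|_\infty\lesssim D_0^{d/q}\|P\|_q$ for polynomials of degree at most $D_0$. Taking $q$ large, we may assume that $\|\Pi_Du\|_\infty\le N^\eta$ for all $D$.

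Let $\Psi$ be $\Phi'$ or $\Phi''$, and let $1\le D\le D_0$. By Bernstein's inequality and the chain rule, the derivatives of order $r$ of $\Psi(\Pi_Du)$ are $O((DN^\eta)^r)$. The moduli of its Fourier coefficients with $|k|>DN^{2\eta}$ therefore have a sum that decays faster than any power of $N$. Consequently

$$\|w^D\|_\infty\lesssim1,\qquad \|w-w^D\|_3\lesssim\|u-\Pi_Du\|_3+N^{-2}\lesssim D^{-s}+\|h\|_3, \tag{5.13}$$

and Taylor's formula gives

$$\phi(f)=\int\Phi(u)+\sum_{|k|\le\ell}v_kh_k+Q_{\mathbb Z^d}(w,h)+O(\|h\|_3^3+N^{-2}). \tag{5.14}$$

By (5.12), the remainder has root mean square $O(N^{-3s/(d+2s)})$. This is within both claimed rates. The linear term is estimated with error $O(N^{-1/2})$ by Lemma 5.2(a).

*Step 3. Two bounds for the quadratic term.* Let $g$ be an even polynomial of degree at most $\ell/2$, and let $A=\{L'<|k|\le L\}$ with $\ell\le L'<L\le\infty$. All lags occurring in $Q_A(g,h)$ have norm greater than $L'/2$, which exceeds $D_0$. Hence $Q_A(g,h)=Q_A(g,f)$, and by Hölder's inequality

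$$|Q_A(g,h)|=\Big|\int g\,(\Pi_Lf-\Pi_{L'}f)(f-\Pi_{L'/2}f)\Big|\lesssim\|g\|_3L'^{-2s}. \tag{5.15}$$

Next let $A$ be any finite set and $\|g\|_\infty\lesssim1$. Suppose that the two pieces used in $\hat Q_A(g)$ cover the lags that occur at least $\nu$ times. Given the pilot and the design, $\hat Q_A(g)$ has mean $Q_A(g,h)$. It is a bilinear form in two independent vectors, and its matrix has operator norm $O(1)$ and squared Hilbert–Schmidt norm $O(|A|)$. By Lemma 5.2(a), its conditional variance satisfies

$$\operatorname{Var}\hat Q_A(g)\lesssim|A|\nu^{-2}+\|h\|_2^2\,\nu^{-1}. \tag{5.16}$$

For $A=\{|k|\le\ell\}$ this gives a mean squared error $O(1/N)$. If $s\ge d/4$, the omitted lags contribute $O(\ell^{-2s})=O(N^{-1/2})$ by (5.15), and the upper bound follows. If $s<d/4$, the lags $|k|>L_*$ contribute $O(L_*^{-2s})$, which is the claimed rate for either design. It remains to show that $\hat Q^{\rm out}$ has mean squared error $O(L_*^{-4s})$.

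*Step 4. The deterministic design.* Here $n\le L_*\le n^2$, $|A|\lesssim L_*^d$ and $\nu\ge N^2/L_*^d$. By (5.12) and (5.16), the mean squared error is at most a constant times

$$L_*^{3d}N^{-4}+L_*^dN^{-2}\le2L_*^{3d}N^{-4}=2L_*^{-4s}.$$

*Step 5. The randomized design.* Now $L_*^{-4s}=L_*^{2d}N^{-3}$. The number of shells is bounded, so consider one of them. There are three errors.

First, $w$ is replaced by $w^D$. By (5.12), (5.13) and (5.15), and since $D\le D_0$, this costs $O(D^{-s}L'^{-2s})=O(L_*^{-2s})$ in root mean square.

Second, (5.16) applies to $\bigcup_{b\in\mathcal B}A_b$. By Lemma 4.1 this set has $O(N)$ elements, and $\nu\ge N$. Replacing each $\hat Q_{A_b}(w^D)$ in (4.2) by its conditional mean $Q_{A_b}(w^D,f)$ therefore costs, in mean square,

$$O(q^2/N)=O(L^{2d}N^{-3})=O(L_*^{-4s}).$$

After this replacement, the difference between (4.2) and $Q_A(w^D,f)$ is the sampling error

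$$q\sum_{b\in\mathcal B}a_b-\sum_ba_b,\qquad a_b=Q_{A_b}(w^D,f)-Q_{A_b}(w^D,\tilde f).$$

The $a_b$ are independent of $\mathcal B$. The estimates that define $\tilde f$ have standard deviation $O(\tau N^{-\eta})$. By Lemma 5.2(a) and a union bound, we may assume that all of them are within $\tau$ of their means. Then $|\tilde f_k-f_k|\le3\tau$ and $|\tilde f_k|\le2|f_k|$.

Let $A_b^+$ be the set of lags within distance $J$ of $A_b$. Only these lags occur in $a_b$. Since $\|w^D\|_\infty\lesssim1$,

$$a_b^2\lesssim\sum_{k\in A_b^+}(f_k-\tilde f_k)^2\sum_{k\in A_b^+}(f_k^2+\tilde f_k^2)\lesssim J^d\tau^2\sum_{k\in A_b^+}f_k^2.$$

The sets $A_b^+$ have bounded overlap and lie in $\{|k|>n/2\}$. Thus $\sum_ba_b^2\lesssim J^d\tau^2N^{-2s/d}$. Also $J\lesssim(L_*/L)^2N^{4\eta}$. By Lemma 4.1(iii), the sampling error has mean square at most a constant times

$$\frac{L^d}N\Big(\frac{L_*}L\Big)^{2d}N^{4d\eta}\,\frac{L^dN^{2\eta}}{N^2}\,N^{-2s/d}=L_*^{-4s}N^{(4d+2)\eta-2s/d}\le L_*^{-4s}.$$

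This proves the rates.

*Step 6. The limit law.* If $s>d/4$, all errors except that of the linear term have root mean square

$$O\big(D_0^{-3s}+\ell^{-2s}+\ell^{d/2}N^{-1}+D_0^{-s}N^{-1/2}+N^{-1}\big)=O(N^{-1/2-c})$$

for some $c>0$. Construct these parts with $N/\log N$ in place of $N$, so that their error is still $o(N^{-1/2})$. Estimate the linear term from a cube with $N(1-o(1))$ sites, keeping the pieces more than $N^{3/s}$ apart.

By Lemma 5.2(a), replacing $v$ by $\Pi_\ell\Phi'(f)$ in the error of this term costs $O(E\|h\|_2^2/N)=o(1/N)$ in mean square. Lemma 5.2(b) now gives (4.3), with convergence of second moments, along every sequence in $\mathcal F$ that converges in $L^2$. The truncation does not change the limit law and does not increase the second moment, so it preserves both conclusions. Since $\mathcal F$ is relatively compact in $L^2$, the convergence is uniform. □

**Proof of Corollary 4.4:** For $\Phi=\log$ the variance in (4.3) is 2 for every $f$, which gives the upper bound. If $f\equiv c\in[m,M]$, every sequential design yields $N$ independent $\mathcal N(0,c)$ variables. Each has Fisher information $1/2$ for $\phi_B(c)=\log c$. The van Trees inequality gives $\liminf N\Delta_N^{\rm seq}(\phi_B)^2\ge2$. □
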